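# A Newton method for stochastic inverse singular value problems with guaranteed convergence in a nearly optimal norm range

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the construction of an $n\times n$ stochastic matrix with prescribed singular values $\sigma_1\ge\dots\ge\sigma_n$. The Riemannian inexact Newton-CG method of Ma and Bai converges under assumptions on its own iterates. We give a reduced Newton method on the same manifold that requires only a condition on the data, which can be tested in $O(n)$ operations. Under this condition, the method converges quadratically from every value of its starting parameter and reaches residual $\epsilon$ in $O(n^2+n\log(1/\epsilon))$ operations. The condition holds whenever $n\ge50$, $\sigma_1\ge1$, and $\sum_i\sigma_i^2\le n/(2\log^2n)$, with repeated and zero singular values allowed. This norm bound is optimal up to a factor $O((\log\log n)^6)$, since beyond that some lists have no solution. For unrestricted realizable data, we prove that computing an approximate solution is NP-hard.

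**KEYWORDS** global convergence, inverse singular value problem, Newton's method, stochastic matrix

**MOS SUBJECT CLASSIFICATION** 65F18; 15A18; 15B51; 68Q17

## 1 | INTRODUCTION

In an inverse singular value problem (ISVP), the singular values are given and a matrix of specified structure is sought [1]. Here the matrix must be stochastic, that is, nonnegative with unit row sums.

**StISVP.** *Given $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n\ge0$, construct an $n\times n$ stochastic matrix with these singular values.*

We call $\boldsymbol\sigma$ *realizable* if such a matrix exists. A stochastic matrix fixes the all-ones vector and has rows of norm at most one. Hence every realizable list satisfies
$$\sigma_1\ge1,\qquad \|\boldsymbol\sigma\|^2\le n.\tag{1}$$

Building on Zhao et al. [2], Ma and Bai [3] wrote the StISVP as
$$H(S,U,V):=S\odot S-U\Sigma V^T=0,\qquad (S,U,V)\in\mathcal Z,\tag{2}$$
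where $\Sigma=\mathrm{Diag}(\boldsymbol\sigma)$ and $\mathcal Z$ is the manifold of triples in which $S$ has unit rows and $U,V$ are orthogonal. They solved (2) by a Riemannian inexact Newton-CG method. Their main result [3, Theorems 2–5] gives convergence to a solution, at a rate up to quadratic, under the following hypothesis.

**Assumption A.** The iteration never breaks down, its accepted forcing terms satisfy $\sum_k(1-\eta_k)=\infty$, and $\mathrm DH$ is surjective at an accumulation point.

This hypothesis concerns the run, so it does not say in advance which problems will be solved. Related methods have similar limitations. The alternating projections of Wu and Lin [4] are not guaranteed to reach a solution. The Riemannian Levenberg–Marquardt method of Adachi et al. [5] has a global guarantee of stationarity, and its quadratic rate assumes a local error bound. The recent global method of Yu et al. [6] for the affine ISVP assumes nonsingularity at an accumulation point.

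Among direct constructions, Montaño et al. [7] obtained positive matrices with prescribed singular values. The classical matrices of Perfect and Mirsky [8] and Soules [9] solve the StISVP when $\sigma_1=1$.

In this article, we replace Assumption A by an explicit condition on $\boldsymbol\sigma$, called *admissibility*, and we replace the Newton-CG iteration by a Newton iteration along explicit curves in $\mathcal Z$.

- For admissible data, the method converges from every starting parameter, with residual at most $2^{-k}\sqrt n$ at step $k$ and a Q-quadratic rate. Each step costs $O(n)$ operations (Theorems 2 and 3). In comparison, every inner CG step in Reference 3 involves dense matrix products.
- For $n\ge50$, a list is admissible if it satisfies (1) with $n$ replaced by $n/(2\log^2n)$ (Theorem 1). This includes lists for which Assumption A fails from every starting point (Proposition 1).
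- No method can enlarge this norm range by more than a factor $O((\log\log n)^6)$ (Theorem 4). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method covers all realizable lists (Theorem 5).

Our curves combine the matrices of References 8 and 9 with a singular value form of Fiedler's bordering lemma [10]. Recursive reductions to $2\times2$ problems were used for other inverse problems by Chu [11] and Lin [12]. Safeguarding Newton's method by bisection is standard.

We write $\mathbf e$ for an all-ones vector, $\odot$ for the Hadamard product, $\|\cdot\|$ for the Euclidean norm, and $\boldsymbol\sigma(C)$ for the ordered singular values of $C$. Logarithms are natural. On $\mathcal Z$, "dist" is the ambient Frobenius distance, which is locally equivalent to the Riemannian distance. Operation counts refer to exact real arithmetic with square roots, exponentials, and logarithms.

Section 2 describes the method, and Section 3 analyzes it. Section 4 combines it with the Newton-CG method. Sections 5 and 6 contain examples and remarks. The longer proofs are in the Appendix.

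## 2 | REDUCED NEWTON METHOD

We first reduce (2) to independent scalar equations and then state the algorithm.

### 2.1 | Reformulation

Let $(\mu,\mathbf u,\mathbf v)$ be a singular triple of a square matrix $C$, and put
$$C_+=\begin{bmatrix}C&a\mathbf u\\ b\mathbf v^T&d\end{bmatrix},\qquad K=\begin{bmatrix}\mu&a\\ b&d\end{bmatrix}.\tag{3}$$
Each pair $\mathbf x,\mathbf y$ of singular vectors of $K$ gives the pair $(x_1\mathbf u;x_2)$, $(y_1\mathbf v;y_2)$ for $C_+$. The other singular pairs of $C$ extend by a zero. Thus passing from $C$ to $C_+$ replaces $\mu$ by the two singular values of $K$. If these are $\mu_+>s$, and $\mathbf y$ is the right singular vector for $\mu_+$, then
$$\|K\mathbf w\|^2-s^2\|\mathbf w\|^2=(\mu_+^2-s^2)(\mathbf y^T\mathbf w)^2,\qquad \mathbf w\in\mathbb R^2.\tag{4}$$

Now let $C$ be stochastic of order $k$, let $\mu$ be its largest singular value, and choose $\mathbf v\ge0$. We call
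$$(\lambda,\psi):=\big(\mu^2,(\mathbf e^T\mathbf v)^2\big)$$
the *state* of $C$ with this choice of $\mathbf v$. Since $\mathbf u^T\mathbf e=\mathbf u^TC\mathbf e=\mu\,\mathbf v^T\mathbf e$, we have
$$\lambda\ge1,\qquad\psi\ge1,\qquad\lambda\psi\le k.\tag{5}$$

For $0\le s<1$, define
$$N=\frac{(\lambda-s^2)\psi}{1-s^2},\qquad g=G(N,s):=\frac{\sqrt{N+1}+s\sqrt N}{\sqrt N+s\sqrt{N+1}},$$
$$T_s(\lambda,\psi):=\Big(\lambda g^2,\ \frac{(N+1)(1-s^2)}{\lambda g^2-s^2}\Big).\tag{6}$$
Direct calculation gives
$$g^2-1=\frac{1-s^2}{(\sqrt N+s\sqrt{N+1})^2},\qquad 1-sg=\sqrt{N(1-s^2)(g^2-1)}.\tag{7}$$
In particular, $1<g^2\le1+1/N$, $sg<1$, and $G$ decreases in $N$.

**Lemma 1.** *Let $C$ be stochastic with state $(\lambda,\psi)$, and let $0\le s<1$. In (3), take $a=0$, $d=sg$, and $b=(1-d)/\sqrt\psi$. Then $C_+$ is stochastic with state $T_s(\lambda,\psi)$. Its singular values are those of $C$, with $\mu$ replaced by $g\mu$ and $s$.*

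*Proof.* The new row is nonnegative and sums to one. By (7),
$$b^2=(\lambda-s^2)(g^2-1).\tag{8}$$
Hence $\det K=g\mu s$ and $\|K\|_F^2=\lambda g^2+s^2$, so $K$ has singular values $g\mu$ and $s$. Since $K\ge0$, we may take $\mathbf y\ge0$. For $\mathbf w=(\sqrt\psi,1)^T$, we have $K\mathbf w=(\mu\sqrt\psi,1)^T$, and $\mathbf y^T\mathbf w$ is the entry sum of the new right singular vector. The state now follows from (4). ∎

Fix a list $\mathbf s$ of numbers $0\le s_1\le\dots\le s_r<1$. For $1\le m\le r+1$, let $\Lambda_m$ be the square root of the first component of
$$T_{s_r}\circ\dots\circ T_{s_m}(1,m).$$
Thus $\Lambda_{r+1}=1$. We call $\Lambda(\mathbf s):=\Lambda_1$ the *capacity* of $\mathbf s$. The empty list has capacity one.

To interpolate between these values, for $1\le m\le r$ put
$$\tau_m=\log G(m,s_m)\le\log\sqrt2,\qquad z(t)=\Big(e^{2t},\frac{(m+1)(1-s_m^2)}{e^{2t}-s_m^2}\Big).$$
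For $t\in[0,\tau_m]$, define $F_m(t)$ by letting $e^{2F_m(t)}$ be the first component of $T_{s_r}\circ\dots\circ T_{s_{m+1}}(z(t))$. Since $z(0)=(1,m+1)$ and $z(\tau_m)=T_{s_m}(1,m)$,
$$F_m(0)=\log\Lambda_{m+1},\qquad F_m(\tau_m)=\log\Lambda_m.\tag{9}$$

**Lemma 2.** *For $t\in[0,\tau_m]$, there is a stochastic matrix $C_m(t)$ of order $r+1$ with singular values $e^{F_m(t)},s_1,\dots,s_r$. Its entrywise square root and orthogonal SVD factors can be computed in $O(r^2)$ operations and are smooth on $(0,\tau_m)$.*

*Proof.* Write $\mu=e^t$ and $s=s_m$, and set
$$\beta=\frac{1-\mu s-\sqrt{m(\mu^2-1)(1-s^2)}}{m+1},\qquad d=\beta+\mu s.$$
By (7), $\beta$ decreases strictly from $(1-s)/(m+1)$ to $0$ on $[0,\tau_m]$, and $\mu s<1$. Therefore $1-\beta>s$ and $0\le d<1$.

Let $P_j=(\mathbf e\mathbf e^T/j)\oplus I_{m-j}$, where the first block has order $j$. With $c_0=0$, $c_j=s_j$ for $1\le j<m$, and $c_m=1-\beta$, define
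$$B=\sum_{j=1}^m(c_j-c_{j-1})P_j=\sum_{j<m}s_j(P_j-P_{j+1})+(1-\beta)P_m.\tag{10}$$
The first expression shows that $B$ is positive with row sums $1-\beta$. The second is its spectral decomposition, with rank-one projections independent of $t$. The matrix
$$\begin{bmatrix}B&\beta\mathbf e\\(1-d)\mathbf e^T/m&d\end{bmatrix}\tag{11}$$
is stochastic and has the form (3), with
$$K=\begin{bmatrix}1-\beta&\beta\sqrt m\\(1-d)/\sqrt m&d\end{bmatrix}.$$
Here $\det K=\mu s$ and
$$\|K\|_F^2=1+\mu^2s^2+\frac{((m+1)\beta-1+\mu s)^2}{m}=\mu^2+s^2.$$
Thus (11) has singular values $\mu,s_1,\dots,s_m$. Since $K$ fixes $(\sqrt m,1)^T$, (4) shows that its state is $z(t)$. Applying Lemma 1 with $s_{m+1},\dots,s_r$ gives $C_m(t)$. Forming $B$ and its eigenvectors costs $O(m^2)$ operations, and each bordering costs $O(r)$.

On $(0,\tau_m)$, every matrix $K$ used above is smooth and has a simple largest singular value. Its nonnegative leading singular vectors are therefore smooth. As $\det K\ge0$, rotating them by $\pi/2$ gives the second singular pair.

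On the same interval, (11) and its leading singular vectors are positive. In each later step, $b,y_1>0$, while $d$ and $y_2$ are positive if $s>0$ and vanish identically if $s=0$. So every entry of $C_m(t)$ is either positive throughout or identically zero, and its square root is smooth. ∎

### 2.2 | Reduced Newton method

We use one diagonal block for each prescribed value that is at least one.

**Definition 1.** Let $p=\#\{i:\sigma_i\ge1\}$, and arrange the remaining values in a nondecreasing queue. For $i=1,\dots,p$, remove the shortest initial segment $\mathbf s^{(i)}$, possibly empty, with $\Lambda(\mathbf s^{(i)})\ge\sigma_i$. The list $\boldsymbol\sigma$ is *admissible* if $p\ge1$ and all these segments exist.

The test evaluates (6) at most $n$ times. The following sufficient conditions are proved in the Appendix.

**Theorem 1.** *A list with $\sigma_1\ge1$ is admissible in each of the following cases:*

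*(a) $\sigma_1=1$;*

*(b) $\sum_{i=1}^n\lceil\sigma_i^2\rceil\le n$;*

*(c) $2\sum_{\sigma_i>1}\sigma_i^{2/(1-s)^2}\le\#\{j:\sigma_j\le s\}$ for some $s\in[0,1)$;*

*(d) $n\ge50$ and $\|\boldsymbol\sigma\|^2\le n/(2\log^2n)$.*

Let $\boldsymbol\sigma$ be admissible. Append the unused part of the queue to $\mathbf s^{(p)}$. This preserves its ordering and cannot decrease its capacity, because $g>1$. We form block $i$ from $\mathbf s^{(i)}=(s_1,\dots,s_r)$ as follows.

If $\sigma_i=1$, use (10) with $m=r+1$ and $\beta=0$. If $\sigma_i>1$, then $\Lambda_1\ge\sigma_i>\Lambda_{r+1}$, and bisection on the index finds $m$ with $\Lambda_{m+1}<\sigma_i\le\Lambda_m$. In case of equality, use $C_m(\tau_m)$. Otherwise call the block *active*, use $C_m(t_i)$, and set
$$f_i(t_i)=F_m(t_i)-\log\sigma_i,\qquad t_i\in\mathcal I_i:=[0,\tau_m].$$
By (9), $f_i$ is negative at the left endpoint and positive at the right endpoint.

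Let $\mathbf t$ collect the active parameters. Let $S$ be the entrywise square root of the direct sum of all blocks. Assemble $U$ and $V$ from their singular vectors, ordered to match $\Sigma$, with the leading pair of block $i$ in position $i$. This defines $X(\mathbf t)=(S,U,V)\in\mathcal Z$, and
$$\|H(X(\mathbf t))\|_F^2=\sum_{i\ \mathrm{active}}\sigma_i^2\big(e^{f_i(t_i)}-1\big)^2.\tag{12}$$

**Algorithm 1** (A Reduced Newton Algorithm)

*Step 0.* Given an admissible list and $\epsilon\in(0,1)$, determine the blocks. For each active $i$, choose any $t_i^0\in\mathcal I_i$ and set $\mathcal J_i=\mathcal I_i$. Set $k=0$.

*Step 1.* If (12) at $\mathbf t^k$ is at most $\epsilon^2$, return $X(\mathbf t^k)$.

*Step 2.* For each active $i$, let $t_i^N$ be the projection of $t_i^k-f_i(t_i^k)/f_i'(t_i^k)$ onto $\mathcal I_i$, and let $t_i^B$ be the midpoint of $\mathcal J_i$. Replace $\mathcal J_i$ by its closed left half if $f_i(t_i^B)\ge0$, and by its closed right half otherwise.

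*Step 3.* Take for $t_i^{k+1}$ whichever of $t_i^N,t_i^B$ gives the smaller $|f_i|$. Increase $k$ and return to Step 1.

We write $X^k=X(\mathbf t^k)$. These matrices need to be formed only at termination.

## 3 | CONVERGENCE ANALYSIS

Statements about limits refer to the iteration with its stopping test omitted.

### 3.1 | Global convergence

The following estimate takes the place of the surjectivity assumption.

**Lemma 3.** *Each $F_m$ is smooth on $[0,\tau_m]$ and satisfies $0<F_m'\le1$ there.*

*Proof.* Smoothness follows from (6), since $\lambda\ge1>s^2$. Dots denote derivatives in $t$. We claim that, before and after each application of $T_s$,
$$0<\dot\lambda\le2\lambda,\qquad\dot\psi\le0,\qquad\frac{\mathrm d}{\mathrm dt}\big[(\lambda-s^2)\psi\big]\ge0.\tag{13}$$
These inequalities hold for $z(t)$ with $s=s_m$. Since $\dot\psi\le0$, the last one survives an increase of $s$. The $s_j$ are nondecreasing, so it suffices to show that $T_s$ preserves (13) for fixed $s$.

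Write $(\lambda_+,\psi_+)=T_s(\lambda,\psi)$, and use the notation of Lemma 1. By (13), $\dot N\ge0$. Hence $\dot g\le0$ and $\dot d\le0$, and $\lambda_+=\lambda g^2$ gives $\dot\lambda_+\le2\lambda_+$. Also, $b^2=(1-d)^2/\psi$ has a nonnegative derivative. By (8), $\lambda_+=\lambda+b^2\lambda/(\lambda-s^2)$, so
$$\dot\lambda_+\ge\dot\lambda\Big(1-\frac{b^2s^2}{(\lambda-s^2)^2}\Big)=\dot\lambda\,\frac{\lambda-d^2}{\lambda-s^2}>0.$$

Next put $\nu=\sqrt\psi$ and $\mathbf y=(\cos\theta,\sin\theta)^T$, where $0\le\theta<\pi/2$. The second row of $K^TK$ is $(bd,d^2)$, which gives
$$\tan\theta=\frac{bd}{\lambda_+-d^2},\qquad\sin^2\theta=\frac{d^2-s^2}{\lambda_+-s^2}.$$
If $s=0$, then $\theta\equiv0$. Otherwise the second identity gives $\dot\theta\le0$. The first gives $\nu\tan\theta=d(1-d)/(\lambda_+-d^2)\le1$. Since $\sqrt{\psi_+}=\nu\cos\theta+\sin\theta$,
$$\frac{\mathrm d}{\mathrm dt}\sqrt{\psi_+}=\dot\nu\cos\theta+\dot\theta(\cos\theta-\nu\sin\theta)\le0.$$
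Finally, $(\lambda_+-s^2)\psi_+=(\lambda-s^2)\psi+1-s^2$. This proves (13). At the final state, $F_m'=\dot\lambda/(2\lambda)$. ∎

**Theorem 2.** *Let $\boldsymbol\sigma$ be admissible. For every choice of $\mathbf t^0$ in Step 0, Algorithm 1 is well defined, $\{X^k\}$ converges to a point $\overline X$ with $H(\overline X)=0$, and*
$$\|H(X^k)\|_F\le2^{-k}\sqrt n,\qquad k\ge0.$$
*The algorithm returns a point with residual at most $\epsilon$ in $O(n^2+n\log(1/\epsilon))$ operations.*

*Proof.* By Lemma 3, the Newton step is defined, and each $f_i$ has a unique zero $\bar t_i$, interior to $\mathcal I_i$. By (12), $\overline X=X(\bar{\mathbf t})$ solves (2). In particular, (1) holds.

The interval $\mathcal J_i$ always contains $\bar t_i$ and is halved at each step. Since $|f_i(t)|\le|t-\bar t_i|$, Steps 0 and 3 give
$$|f_i(t_i^k)|\le2^{-k}\log\sqrt2.$$
By convexity of the exponential, $|e^{f_i(t_i^k)}-1|\le2^{-k}(\sqrt2-1)$. The residual bound follows from (1) and (12). As $f_i'$ has a positive minimum on $\mathcal I_i$, we have $\mathbf t^k\to\bar{\mathbf t}$, and Lemma 2 gives $X^k\to\overline X$.

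Step 0 costs $O(n\log n)$ operations. All $f_i$ and $f_i'$ together cost $O(n)$, by evaluating and differentiating (6). At most $\lceil\log_2(\sqrt n/\epsilon)\rceil$ iterations are needed, and the final assembly costs $O(n^2)$. ∎

### 3.2 | Local convergence rate

**Theorem 3.** *Let $\boldsymbol\sigma$ be admissible. There is a constant $c$, depending only on $\boldsymbol\sigma$, such that every sequence generated by Algorithm 1 satisfies, for all sufficiently large $k$,*
$$\operatorname{dist}(X^{k+1},\overline X)\le c\operatorname{dist}(X^k,\overline X)^2.$$

*Proof.* Let $\kappa_i=\min f_i'>0$ and $M_i=\max|f_i''|$ on $\mathcal I_i$. Projection onto $\mathcal I_i$ does not increase the distance to $\bar t_i$. Step 3, Lemma 3, and Taylor's formula therefore give
$$\kappa_i|t_i^{k+1}-\bar t_i|\le|f_i(t_i^N)|\le|t_i^N-\bar t_i|\le\frac{M_i}{2\kappa_i}|t_i^k-\bar t_i|^2.$$
Thus $\mathbf t^k$ converges Q-quadratically. Near $\bar{\mathbf t}$, Lemma 2 gives $\operatorname{dist}(X(\mathbf t),\overline X)\le c_1\|\mathbf t-\bar{\mathbf t}\|$. Conversely, (12) and the Lipschitz continuity of $H$ give
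$$\|\mathbf t-\bar{\mathbf t}\|\le c_2\|H(X(\mathbf t))\|_F\le c_3\operatorname{dist}(X(\mathbf t),\overline X).$$
The rate therefore passes to $X^k$. ∎

### 3.3 | Sharpness of the assumptions

The three results below are proved in the Appendix. The first identifies data to which the convergence theory of Reference 3 cannot apply.

**Proposition 1.** *If $\sigma_1=1$ or $\sigma_1=\sigma_2$, then $\mathrm DH$ is not surjective at any solution of (2). Consequently, Assumption A fails for every starting point.*

Theorem 1(d) allows both cases. One might hope to replace its bound by a constant multiple of $n$, in view of (1). This is impossible.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $n$, the list*
$$(s\sqrt n,s,\dots,s)\in\mathbb R^n,\qquad s=c_0\frac{(\log\log n)^3}{\log n},$$
*is not realizable.*

Let $\rho_n$ be the supremum of all $\rho$ such that every list with $\sigma_1\ge1$ and $\|\boldsymbol\sigma\|^2\le\rho$ is realizable. For large $n$, Theorems 1, 2, and 4 give
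$$\frac{n}{2\log^2n}\le\rho_n\le\frac{2c_0^2\,n(\log\log n)^6}{\log^2n}.\tag{14}$$

Realizability alone does not make the problem tractable. The next result, stated in the Turing model, is a counterpart of the hardness theorem of Borobia and Canogar [13] for nonnegative inverse eigenvalue problems.

**Theorem 5.** *Deciding whether a rational list is realizable is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every realizable rational list, a rational stochastic matrix $C$ with $\|\boldsymbol\sigma(C)-\boldsymbol\sigma\|\le n^{-2}$.*

## 4 | EXTENSION

Algorithm 1 can also safeguard the Newton-CG method, which permits an arbitrary $X^0\in\mathcal Z$. Fix $M\ge1$. If $\boldsymbol\sigma$ is not admissible, run the method of Reference 3 unchanged, so that its conditional guarantees are retained. If $\boldsymbol\sigma$ is admissible, impose finite limits on its inner loops, and accept a step only when
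$$h_{k+1}\le M\min\{2^{-k},h_k^2\},\qquad\operatorname{dist}(X^{k+1},X^k)\le Mh_k,\tag{15}$$
where $h_k=\|H(X^k)\|_F$. At the first breakdown or rejection, switch permanently to Algorithm 1. This switch may move far from the current point.

**Corollary 1.** *For admissible data and every $X^0\in\mathcal Z$, the safeguarded method reaches a solution or converges to one Q-quadratically.*

*Proof.* If a switch occurs, apply Theorems 2 and 3. Otherwise (15) gives $h_k\to0$, and eventually $h_{k+1}\le h_k/2$. The step lengths are then summable, so $X^k$ tends to a solution $\overline X$. For large $k$,
$$\operatorname{dist}(X^{k+1},\overline X)\le2Mh_{k+1}\le2M^2h_k^2=O\big(\operatorname{dist}(X^k,\overline X)^2\big).\qquad∎$$

## 5 | EXAMPLES

We apply the results to the two StISVP tests of Reference 3.

**Example 1.** In [3, Example 1], the data are the singular values of the matrix with entries $x_{ij}^2/\sum_lx_{il}^2$, where the $x_{ij}$ are independent and uniform on $[0,1]$. By Hoeffding's inequality, the row averages of $x_{ij}^2$ and $x_{ij}^4$ tend in probability to $1/3$ and $1/5$, uniformly over the rows. Hence $\|\boldsymbol\sigma\|^2\to9/5$ in probability, and Theorem 1(d) applies with probability tending to one. At $n=200$, the smallest order tested there, its bound already exceeds $3.5$.

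**Example 2.** The hidden Markov model in [3, Example 4] leads to $\boldsymbol\sigma=(1.1466,0.8809,0,0)$, which satisfies Theorem 1(b). There is one block, with $\mathbf s=(0,0,0.8809)$. Since $\Lambda_3\approx1.0091$ and $\Lambda_2\approx1.2303$, we have $m=2$. The scalar equation gives $e^{\bar t}\approx1.14045$ and
$$C\approx\begin{bmatrix}0.4626&0.4626&0.0749&0\\0.4626&0.4626&0.0749&0\\0.4626&0.4626&0.0749&0\\0.0529&0.0529&0.0086&0.8856\end{bmatrix}.$$

## 6 | CONCLUDING REMARKS

For admissible data, the StISVP can be solved with global and quadratic convergence, without assumptions on the iterates or on $\mathrm DH$. The resulting norm range is optimal up to a power of $\log\log n$. Admissibility is a sufficient condition, and Algorithm 1 selects one structured solution among possibly many. We have not treated prescribed entries or rounding errors. These questions, and the remaining gap in (14), are left open.

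## REFERENCES

1. Chu MT, Golub GH. Inverse eigenvalue problems: Theory, algorithms, and applications. Oxford: Oxford University Press, 2005.
2. Zhao Z, Bai ZJ, Jin XQ. A Riemannian inexact Newton-CG method for constructing a nonnegative matrix with prescribed realizable spectrum. Numer Math. 2018;140:827–855.
3. Ma RR, Bai ZJ. A Riemannian inexact Newton-CG method for stochastic inverse singular value problems. Numer Linear Algebra Appl. 2020;e2336.
4. Wu SJ, Lin MM. Numerical methods for solving nonnegative inverse singular value problems with prescribed structure. Inverse Probl. 2014;30:055008.
5. Adachi S, Okuno T, Takeda A. Riemannian Levenberg-Marquardt method with global and local convergence properties. arXiv:2210.00253.
6. Yu CKW, Wang J, Shen W, Li C. A global algorithm for inverse singular value problems. arXiv:2612.21449.
7. Montaño E, Salas M, Soto RL. Positive matrices with prescribed singular values. Proyecciones. 2008;27:289–305.
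8. Perfect H, Mirsky L. Spectral properties of doubly-stochastic matrices. Monatsh Math. 1965;69:35–57.
9. Soules GW. Constructing symmetric nonnegative matrices. Linear Multilinear Algebra. 1983;13:241–251.
10. Fiedler M. Eigenvalues of nonnegative symmetric matrices. Linear Algebra Appl. 1974;9:119–142.
11. Chu MT. A fast recursive algorithm for constructing matrices with prescribed eigenvalues and singular values. SIAM J Numer Anal. 2000;37:1004–1020.
12. Lin MM. A fast numerical algorithm for constructing nonnegative matrices with prescribed real eigenvalues. arXiv:1305.7444.
13. Borobia A, Canogar R. The real nonnegative inverse eigenvalue problem is NP-hard. arXiv:1608.00931.
14. Garey MR, Johnson DS. Computers and intractability. San Francisco: Freeman, 1979.

## APPENDIX

Auxiliary notation is local to each proof.

### Proof of Theorem 1

In case (a), all segments in Definition 1 are empty.

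For (b), note that $T_0(k,1)=(k+1,1)$, so $r$ zeros have capacity $\sqrt{r+1}$. The hypothesis says that the number of zeros is at least $\sum_{\sigma_i>1}(\lceil\sigma_i^2\rceil-1)$. Thus the zeros supply all segments.

For (c), consider a list $s_1\le\dots\le s_r\le s$. Starting from the matrix $[1]$, step $k$ applies Lemma 1 to a matrix of order $k$. By (5), $N+1\le(k+1)/(1-s_k^2)$. Therefore
$$\log g^2\ge1-g^{-2}=\frac{1-s_k^2}{(\sqrt{N+1}+s_k\sqrt N)^2}\ge\frac{(1-s_k)^2}{k+1}.$$
Summation gives $\log\Lambda(\mathbf s)^2\ge(1-s)^2\log((r+2)/2)$. Hence any $\lfloor2\sigma_i^{2/(1-s)^2}\rfloor$ values not exceeding $s$ have capacity at least $\sigma_i$. By induction on $i$, the hypothesis supplies all segments from such values.

For (d), put $L=\log n$, $s=1/L$, and $\gamma=(1-s)^{-2}-1=(2L-1)/(L-1)^2$. At most $\|\boldsymbol\sigma\|^2/s^2\le n/2$ values exceed $s$. Also, $\sigma_i^2\le e^{L-2}$ and $\gamma(L-2)\le2$. Since $L^2\ge2e^2$ for $n\ge50$,
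$$2\sum_{\sigma_i>1}\sigma_i^{2(1+\gamma)}\le2e^2\|\boldsymbol\sigma\|^2\le\frac{e^2n}{L^2}\le\frac n2.$$
Thus (c) holds. ∎

### Proof of Proposition 1

At a solution, let $C=S\odot S=U\Sigma V^T$. Varying $S$, $U$, and $V$ separately shows that $Z$ is orthogonal to the range of $\mathrm DH$ exactly when each row of $S\odot Z$ is a multiple of the same row of $S$, and both $ZC^T$ and $C^TZ$ are symmetric.

If $\sigma_1=1$, then $C\mathbf e=\mathbf e$ makes $\mathbf e$ a leading right singular vector. Thus $C^T\mathbf e=\mathbf e$, and $Z=\mathbf e\mathbf e^T$ meets these conditions.

If $\sigma_1=\sigma_2$, apply the Perron–Frobenius theorem to the irreducible blocks of $C^TC$. This gives two orthonormal nonnegative leading right singular vectors $\mathbf v_1,\mathbf v_2$. Put $\mathbf u_j=C\mathbf v_j/\sigma_1$ and $Z=\mathbf u_1\mathbf v_2^T+\mathbf u_2\mathbf v_1^T\ne0$. Then $ZC^T$ and $C^TZ$ are symmetric. Since $Z\ge0$ and $\operatorname{tr}(Z^TC)=0$, we also have $S\odot Z=0$.

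Finally, under Assumption A, [3, Theorem 2] would produce a solution at which $\mathrm DH$ is surjective. ∎

### Proof of Theorem 4

Put $L=\log n$. Suppose that $1/L\le s\le1$ and that a stochastic matrix $C$ has singular values $\sigma_1=s\sqrt n,s,\dots,s$. It suffices to prove $s=O((\log L)^3/L)$. Throughout, $n$ is large and all asymptotic estimates are uniform.

The SVD and the Perron–Frobenius theorem give
$$C=sQ+(\sigma_1-s)\mathbf u\mathbf v^T,\qquad Q\mathbf v=\mathbf u,$$
where $Q$ is orthogonal and $\mathbf u,\mathbf v\ge0$ are unit vectors. Order the columns so that $v_1\ge\dots\ge v_n$. Put $W_k=v_1+\dots+v_k$ and $\boldsymbol\alpha=(\sigma_1-s)\mathbf u/s$, so that $Q_{ij}=C_{ij}/s-\alpha_iv_j$.

We have $\sigma_1u_i=(C\mathbf v)_i\le1$ and $\sigma_1W_n=\mathbf u^T\mathbf e\le\sqrt n$. Hence
$$W_n\le L,\qquad v_j\le L/j,\qquad0\le\alpha_i\le L,\qquad\sum_j|Q_{ij}|\le2L^2.\tag{A1}$$
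From $C^TC=s^2I+(\sigma_1^2-s^2)\mathbf v\mathbf v^T$, we also obtain
$$C_{ij}C_{il}\le nv_jv_l\qquad(j\ne l).\tag{A2}$$

Fix an integer $k\in[n^{2/3},n^{5/6}]$, and let $k'=k+\lfloor L^{10}k\rfloor\le n$. Since $\sum_{j>k}v_j^2\le L^2/k$, we have $W_k\ge\sum_{j\le k}v_j^2\ge1/2$. We shall prove that, for an absolute constant $c>0$,
$$\Delta:=\frac{W_{k'}-W_k}{sW_k}\ge\frac c{\log L}.\tag{A3}$$

*Step 1: Most rows of $Q$ are close to coordinate vectors.* Call row $i$ regular if
$$\sum_{j\le k}Q_{ij}^2\le L^{-3}\quad\text{and}\quad\alpha_i\le\frac2{sW_k}.$$
At most $kL^3$ rows violate the first condition. A row violating the second has $\sum_{j\le k}Q_{ij}\le-1$. The sum of the first $k$ columns of $Q$ has squared norm $k$, so there are at most $k$ such rows.

By (A1) and (A2), each row has at most one index $j>k$ with $C_{ij}>Ln^{-1/6}$. At the other indices $j>k$, we have $|Q_{ij}|\le L^2n^{-1/6}$. The squares of these entries sum to at most $2L^4n^{-1/6}\le L^{-3}$. Thus a regular row has an entry with $j>k$ and $Q_{ij}^2\ge1-2L^{-3}$. This entry is positive, because $Q_{ij}\ge-L^2/k$. Different regular rows use different columns, since columns have unit norm.

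Permute the rows to put these entries on the diagonal, which leaves $\mathbf v$ unchanged. The set $R$ of regular indices and its complement $E$ then satisfy
$$R\subset\{k+1,\dots,n\},\qquad|E|\le2kL^3,\qquad Q_{ii}\ge1-2L^{-3}\quad(i\in R).$$
For any $\mathbf y$ supported on $R$ with entries of one sign, it follows that
$$\|\mathbf y-Q\mathbf y\|^2=2\|\mathbf y\|^2-2\mathbf y^TQ\mathbf y\le4L^{-3}\|\mathbf y\|^2+2(\boldsymbol\alpha^T\mathbf y)(\mathbf v^T\mathbf y).\tag{A4}$$

*Step 2: Some vector supported on $R$ is moved far by $Q$.* We have $\|\mathbf v_R\|=o(1)$ and $\|\mathbf u_E\|\le\sqrt{|E|}/\sigma_1=o(1)$. Therefore
$$\|Q_{EE}\mathbf v_E\|=\|\mathbf u_E-Q_{ER}\mathbf v_R\|=o(1),\qquad\|\mathbf v_E\|=1-o(1).$$
Because $Q_{EE}$ is square, its transpose also has a singular value $o(1)$. Choose a unit vector $\mathbf z$ supported on $E$ with $\|(Q^T\mathbf z)_E\|=o(1)$. Let $\mathbf x$ agree with $Q^T\mathbf z$ on $R$ and vanish on $E$. Then $\|Q\mathbf x-\mathbf z\|=o(1)$, and $\mathbf x\perp\mathbf z$. Together with (A1), this gives
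$$\|\mathbf x\|\le1,\qquad\|\mathbf x\|_1\le2L^2\sqrt{|E|}\le L^4\sqrt k,\qquad\|\mathbf x-Q\mathbf x\|=\sqrt2-o(1).\tag{A5}$$

*Step 3: Proof of (A3).* Split the entries of $\mathbf x$ into three classes.

- Those of modulus at most $L^{-5}k^{-1/2}$ form a vector of squared norm at most $1/L$, by (A5).
- At most $k/L^4$ entries have modulus above $L^2k^{-1/2}$. Split them by sign. Each resulting vector $\mathbf y$ has $(\boldsymbol\alpha^T\mathbf y)(\mathbf v^T\mathbf y)\le(L^2/k)\|\mathbf y\|_1^2\le L^{-2}$. By (A4), $\|\mathbf y-Q\mathbf y\|=o(1)$.
- At most $L^{10}k$ entries remain. Split them into $O(\log L)$ vectors, each having entries of one sign and nonzero moduli within a factor two.

A vector $\mathbf y$ of the last kind, with support $T\subset R$, satisfies
$$(\boldsymbol\alpha^T\mathbf y)(\mathbf v^T\mathbf y)\le\frac{2}{sW_k}|T|\,\|\mathbf y\|_\infty^2\sum_{j\in T}v_j\le8\Delta\|\mathbf y\|^2.$$
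Now (A4), (A5), and the Cauchy–Schwarz inequality yield
$$1\le o(1)+O\Big(\sqrt{(L^{-3}+\Delta)\log L}\Big),$$
which proves (A3).

*Step 4: Iteration.* Start with $k=\lceil n^{2/3}\rceil$ and repeatedly replace $k$ by $k'\le L^{11}k$. We can apply (A3) at least $L/(70\log L)$ times. Hence
$$L\ge W_n\ge\frac12\Big(1+\frac{cs}{\log L}\Big)^{L/(70\log L)}.$$
Taking logarithms gives $s=O((\log L)^3/L)$. ∎

### Proof of Theorem 5

An instance of 3-PARTITION consists of positive integers $b,a_1,\dots,a_p$ with $p=3q$, $b/4<a_i<b/2$, and $\sum_ia_i=qb$. It asks whether the $a_i$ can be divided into $q$ groups of sum $b$. This problem is NP-complete even for unary input [14]. Set
$$f_i=\frac{a_i}b,\qquad\delta=\frac1{2000pb},\qquad\varepsilon=20p\delta=\frac1{100b},\qquad h=\frac{8q^2}\delta,$$
$$m_i=(p+1-i)h,\qquad d_i=m_i+f_i^2,\qquad n=q+\sum_im_i=\sum_i(m_i+f_i).$$
Choose rational $\sigma_i>0$ with $\sigma_i^2\in[d_i-3\delta,d_i-2\delta]$ for $i\le p$, and put $\sigma_i=0$ for $i>p$. This list can be computed in polynomial time.

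We need one perturbation estimate. Let a symmetric matrix have decreasingly ordered diagonal entries $D_i$ and eigenvalues $\lambda_i$, and let its off-diagonal part have Frobenius norm at most $q$. Weyl's inequality gives $|\lambda_i-D_i|\le q$. Suppose that $D_i$ is at least $h/2$ away from every other diagonal entry. Deleting row and column $i$ then leaves a matrix whose spectrum is at least $h/2-2q$ away from $\lambda_i$. The Schur complement formula gives
$$|\lambda_i-D_i|\le\frac{q^2}{h/2-2q}\le\delta.\tag{A6}$$

*A partition gives a realization.* Form an $n\times p$ stochastic matrix with $m_i$ rows equal to the $i$th coordinate vector, and one further row for each group, containing its numbers $f_i$ in their respective columns. Its Gram matrix has diagonal $(d_i)$ and nonnegative off-diagonal entries of sum at most $q$.

Splitting a column $\mathbf c$ into $x\mathbf c$ and $(1-x)\mathbf c$, with $0\le x\le1$, preserves stochasticity. Its effect on the nonzero singular values is that of scaling $\mathbf c$ by $\sqrt{x^2+(1-x)^2}$, which covers $[1/\sqrt2,1]$. For $\mathbf D\in\prod_i[d_i-4\delta,d_i]$, let $\boldsymbol\lambda(\mathbf D)$ be the squared singular values after scaling the columns to squared norms $D_i$. By (A6), the continuous map
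$$\mathbf D\mapsto\mathbf D-\boldsymbol\lambda(\mathbf D)+(\sigma_1^2,\dots,\sigma_p^2)$$
sends this box into itself. Brouwer's theorem gives a fixed point. Splitting the columns accordingly and adding $n-2p$ zero columns realizes $\boldsymbol\sigma$.

*An approximate realization gives a partition.* Let $C$ be stochastic with $\|\boldsymbol\sigma(C)-\boldsymbol\sigma\|\le n^{-2}$. The eigenvalues of $C^TC$ satisfy $|\lambda_i-\sigma_i^2|\le2n^{-3/2}\le\delta$. Its off-diagonal entries are nonnegative and sum to $n-\sum_i\lambda_i\le q$.

Order the columns by decreasing norm. By Weyl's inequality, each of the first $p$ diagonal entries of $C^TC$ is at least $h-1-2q\ge h/2$ away from the others. So (A6) gives
$$\sum_jC_{ji}^2\ge m_i+f_i^2-5\delta,\qquad i\le p.\tag{A7}$$
Numbers in $[0,1]$ with sum $\gamma$ have squared sum at most $\lfloor\gamma\rfloor+(\gamma-\lfloor\gamma\rfloor)^2$, an increasing function of $\gamma$. The column sums therefore satisfy
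$$\gamma_i\ge m_i+\sqrt{f_i^2-5\delta}\ge m_i+f_i-20\delta.$$
Since $\sum_{i\le p}\gamma_i\le n$, it follows that $\gamma_i\le m_i+f_i+\varepsilon$.

Fix $i$, write $m=m_i$ and $f=f_i$, and order the entries of column $i$ as $x_1\ge x_2\ge\cdots$. Put $\omega=\sum_{j\le m}(1-x_j)$ and $\xi=x_{m+1}$. Then
$$\xi\le\sum_{j>m}x_j\le f+\varepsilon+\omega,\qquad x_j^2\le1-(1-x_j)(1+\xi)\quad(j\le m).$$
Using also $x_j^2\le\xi x_j$ for $j>m$, we obtain from (A7)
$$f^2-5\delta\le\xi(f+\varepsilon)-\omega.$$
This gives $\xi\ge f-2\varepsilon>1/5$. Substituting the upper bound for $\xi$ gives
$$\omega(1-f-\varepsilon)\le(f+\varepsilon)^2-f^2+5\delta,$$
and hence $\omega\le3\varepsilon$.

Thus column $i$ has $m_i$ entries of size at least $1-3\varepsilon$, and a further entry $\xi_i\ge f_i-2\varepsilon$. Entries of the first kind occupy $n-q$ distinct rows. All the $\xi_i$ lie in the other $q$ rows, at most four in each.

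Group the indices by these rows. Each group has $\sum f_i\le1+8\varepsilon<1+1/b$, so $\sum a_i\le b$ by integrality. As the total is $qb$, every group has sum $b$.

The list is therefore realizable exactly when a partition exists. Moreover, a partition can be read from any approximate solution in polynomial time. Running a hypothetical solver for its polynomial time bound and checking the resulting groups would decide 3-PARTITION. ∎
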